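# Leave the Cat in the Bag: Harnessing Spurious Features Without Disentangling Them

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant predictor can teach a classifier to use spurious features in an unlabeled test domain, provided that those features have been separated from the stable ones. Under nonlinear mixing, this separation is generally not identifiable, and existing guarantees require a number of domains that grows with the latent dimension. We determine exactly what can be achieved without it, from any number of training domains, including one. First, when the stable predictor's confidence varies continuously, we prove that the test-domain label posterior given a few observable density ratios is identifiable and minimax optimal. Second, for arbitrary stable predictors, we give a necessary and sufficient condition for safe improvement to be possible. Third, for smooth mixing and under regularity conditions, we show that the minimax predictor is the posterior given the *connected contour* of these ratios. As a consequence, the test-domain Bayes predictor is identifiable if and only if the test domain introduces at most one new dimension of spurious variation, however large the latent space. The first result yields an unbiased label-free risk estimate and an adaptation algorithm with a finite-sample guarantee.

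## 1 Introduction

Invariant prediction protects a classifier from distribution shift by ignoring every feature whose relation to the label can change [2]. This protection costs accuracy. Eastwood et al. [6] showed that the cost can be recovered without test-domain labels. If the stable features $X_S$ and the unstable features $X_U$ are *complementary*, meaning independent given the label, then their Stable Feature Boosting (SFB) learns the test-domain Bayes predictor.

That theorem takes $X_U$ as given. In practice, we observe an unknown nonlinear mixture $X=g(X_S,X_U)$, and SFB learns a substitute for $X_U$ by enforcing complementarity on the training domains. The theorem, however, needs complementarity in the *test* domain.

To see the difficulty, consider a variant of `ColorMNIST` [2] in which color is a fair coin during training and becomes predictive only at test time. On the training data, "color" and "color XOR shape" are equally good complementary features. They lead to different test predictions. In §6 we give an example in which a global optimum of the SFB objective lowers accuracy from 75% to 50%, with infinite data and a perfect stable predictor. This raises our question: *how much of a spurious feature can be safely used when the feature itself cannot be recovered?*

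We answer this question exactly. The key observation is that the density ratio between the test and training domains is a linear function of the stable prediction, with hidden random coefficients. The way its distribution moves with the stable prediction reveals what it says about the label.

**Structure and contributions.** We review related work in §2 and set up the problem in §3. We present the theory in §4, an algorithm in §5, and exactly solvable examples in §6. Full proofs are in the appendices.

- **Identification.** We recover a test-domain posterior without labels and without $X_U$ (Thm. 4.2).
- **Exact limits.** We find the minimax risk under arbitrary mixing, and characterize when the invariant predictor can be safely beaten (Thm. 4.3). Under smooth mixing, we find the minimax predictor and characterize when the Bayes predictor is identifiable (Thm. 4.4).
- **Algorithmic.** We reduce adaptation to domain classification, score estimation for the stable logits, and minimization of a label-free loss (Thm. 5.1).

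## 2 Related Work

**Harnessing unstable features.** Jiang and Veitch [15] adapt unstable features using test labels. SFB [6] uses bias-corrected pseudo-labels instead, and Y. Li et al. [17] extend it to label shift. Goddard and Xiang [8] adapt through partial invariances among observed variables. Jhawar and Wang [14] study when unlabeled evidence determines whether to adapt. Co-training [5] and multi-view risk estimation [24] also use conditional independence, with known views. In our setting, one of the two views is unknown and need not be identifiable.

**Disentangling before adapting.** Measure-preserving maps make nonlinear latent factors unidentifiable [13]. Work on domain adaptation restores identifiability by assuming that the domains vary every latent direction [16–18, 20]. These results also recover the stable features, which we take as given except in Prop. 5.2. We address the regime in which their variability assumptions fail.

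**Technical antecedents.** Our density ratio follows a random-coefficient regression [3]. That the derivative of a conditional quantile is a conditional mean of derivatives is known in risk management [9] and econometrics [12], and Thm. 4.2 rests on the same calculation. We also use the auxiliary variable of slice sampling [19], Stein's integration by parts [23], and the duality between minimax prediction and maximum entropy [10]. Contours of a function are the points of its Reeb graph [21]. To our knowledge, the reduction of entangled adaptation to these tools and the resulting characterizations are new.

**Table 1: Guarantees for adaptation without test labels.** Here $d=\dim X_U$.

| Guarantee | $X_S$ given | $X_U$ | Domains required |
|---|---|---|---|
| SFB [6] | yes | given | one labeled |
| Kong et al. [16] | no | identified | $2d+1$ |
| Z. Li et al. [18], Y. Li et al. [17] | no | identified | at least $d+1$ domains or domain–label pairs |
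| Ng et al. [20] | no | identified | at least $2d+1$ |
| This work | yes | **may be unidentifiable** | **one labeled** |

## 3 Problem Setup: Unstable Features That Cannot Be Extracted

**Setup.** The input $X$ takes values in a standard Borel space, and $Y\in\{0,\dots,K-1\}$. We know the laws $P^1,\dots,P^m$ of $(X,Y)$ in $m\ge1$ training domains. In the test domain $P^*$, we know only the law of $X$. We write $E$ for the domain.

As in [6], we are given a *stable* feature $X_S=\Phi_S(X)$. That is, $p_y(X_S)=P^e[Y=y\mid X_S]$ does not depend on $e$. We assume $p_y>0$, and write $A=(\log(p_y/p_0))_{y\ge1}$ for the stable logits. We also assume *overlap*: the laws of $X_S$ in all domains are equivalent, and $P^*_X\ll\sum_{e\le m}P^e_X$.

**Definition 3.1 (Hidden complementarity).** There is an unknown measurable map $\Phi_U$, shared by all domains, such that $X_U=\Phi_U(X)$ satisfies
$$X_U\perp X_S\mid (Y,E)\qquad\text{and}\qquad X\perp (Y,E)\mid (X_S,X_U).$$

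This holds whenever $X=g(X_S,X_U)$ for complementary features and an invertible $g$. In particular, the observed coordinates may depend on $X_S$ directly. Subject to overlap, the test law of $X_U$ given $Y$ is arbitrary. The second condition says that the two features exhaust the useful information in $X$. Without it, a constant $X_U$ would satisfy the definition.

**Definition 3.2 (Explanations).** An *explanation* is a test law $P'$ of $(X,Y)$ with marginal $P_X^*$ such that, for $(P^1,\dots,P^m,P')$, the feature $X_S$ is stable and hidden complementarity holds. Different explanations may use different maps $\Phi_U$.

**Safe adaptation.** We assume that $P^*$ is an explanation. No amount of data distinguishes one explanation from another, so we judge a predictor $h$ by
$$\sup_{P'}\ \mathrm{Risk}_{P'}(h),\qquad \mathrm{Risk}_{P'}(h)=\mathbb E_{P'}\,\ell(h(X),Y).$$
Predictors output probability vectors. The loss $\ell(q,y)\in[0,1]$ is continuous and convex in $q$. Examples are the classification error $1-q_y$ and the Brier loss $\frac12\|q-e_y\|^2$. The stable predictor has the same risk under every explanation, and is the baseline to beat.

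## 4 Theory: What Can We Harness Without Disentangling?

**Reduction to density ratios.** Let $\mu$ be the test law of $X_S$. Define
$$M^e_y=\int P^e[X\in\cdot\mid X_S=s,Y=y]\,\mu(ds),\qquad M=\frac1{mK}\sum_{e\le m}\sum_y M^e_y .$$
The reference law $M$ is observable, and so are
$$B=\Big(\frac{dM^e_y}{dM}\Big)_{e\le m,\,y},\qquad R=\frac{dP^*_X}{dM},\qquad T=(X_S,B,R).$$
Beyond $X_S$, the vector $B$ records what $X$ says about the training domain and label. The scalar $R$ records how typical $X$ is of the test domain.

**Lemma 4.1.** *The explanations are exactly the laws $P'(dx,y)=p_y\,C_y(x)\,M(dx)$, where $C\ge0$ satisfies*
$$\langle p,C\rangle=R,\qquad \mathbb E_MC=\mathbf 1,\qquad (B,C)\perp X_S\ \text{ under }M. \tag{4.1}$$

The Bayes predictor of such an explanation is $\eta_y=p_yC_y/R$. At each input, we observe only one linear combination of the $K$ unknowns $C_y$.

### 4.1 Recovering a posterior by jittering the density ratio

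Let $\xi$ be uniform on $[0,1]$ and independent of everything else.

**Theorem 4.2 (Identification without the unstable features).** *Suppose that $A$ has a Lebesgue density. For every bounded continuous $\varphi$, the observable regression function*
$$G_\varphi(a)=\mathbb E^*[\varphi(B,\xi R)\mid A=a]$$
*has a $C^1$ version. For any such version, every explanation $P'$ and every $y\ge1$,*
$$\mathbb E_{P'}\big[(\mathbf 1\{Y=y\}-p_y)\,\varphi(B,R)\,\big|\,X_S\big]=\partial_{a_y}G_\varphi(A)\quad\text{a.s.} \tag{4.2}$$
*Consequently, $\bar\eta=P^*[Y=\cdot\mid T]$ is the same in every explanation, and is a function of $(A,B,R)$. The $M$-law of $(B,C)$ is also the same in every explanation.*

SFB learns how a complementary feature relates to the label by regressing it against the stable prediction. The ratio $R$ is not complementary, so that regression is biased. Eq. (4.2) says that multiplying $R$ by uniform noise removes the bias exactly, provided that we use the local slope.

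*Proof sketch.* The test law is $M$ weighted by $R$. Hence
$$G_\varphi(a)=\mathbb E_M\int_0^{\langle p(a),C\rangle}\varphi(B,t)\,dt,$$
where the law of $(B,C)$ does not depend on $a$. The upper limit has derivative $p_yC_y-p_yR=R(\eta_y-p_y)$. See App. A. ∎

### 4.2 The exact limit under arbitrary mixing

Let $\Lambda$ be the set of laws $\lambda$ of nonnegative vectors $(b,c)$ with $\mathbb E_\lambda c=\mathbf 1$ and the following property: if $S\sim\mu$ is independent of $(b,c)\sim\lambda$, then $(S,b,\langle p(S),c\rangle)$ has the $M$-law of $T$. Let $\bar c^\lambda$ be the conditional mean of $c$ given this triple, and put $\eta^\lambda_y=p_y\bar c_y^\lambda(T)/R$.

For lower bounds, we assume that $X$ has *spare noise*: some function $V$ of $X$ is uniform on $[0,1)$ and independent of $T$ under $M$. One coordinate of continuous pure noise suffices.

**Theorem 4.3 (Minimax adaptation).**

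*(a) With spare noise,*
$$\min_h\sup_{P'}\mathrm{Risk}_{P'}(h)=\sup_{\lambda\in\Lambda}\ \mathbb E^*\Big[\min_q\sum_y\eta_y^\lambda\,\ell(q,y)\Big],$$
*and a function of $T$ attains the minimum.*

*(b) If, in addition, $A$ has a density, then the Bayes decision under $\bar\eta$ is minimax. For the Brier loss, every $h$ satisfies*
$$\sup_{P'}\mathrm{Risk}_{P'}(h)\ \ge\ \mathrm{Risk}(\bar\eta)+\tfrac12\mathbb E^*\|h-\bar\eta\|^2 .$$

*(c) Without either assumption, some predictor has strictly smaller worst-case Brier risk than the stable predictor if and only if $(B,R)$ and $X_S$ are dependent in the test domain.*

These statements hold for each observed instance, and the criterion in (c) involves no test labels. Part (b) also applies to the posterior of a fitted latent-variable model. Even if the model reproduces all observed distributions, any departure from $\bar\eta$ increases its worst-case risk.

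*Proof sketch.* Rotating the spare noise produces explanations whose posteriors average to $\eta^\lambda$. A minimax theorem gives the matching upper bound. For (c), a subgradient version of (4.2) bounds the gain from below, uniformly over $\Lambda$. See App. B. ∎

### 4.3 The exact limit under smooth mixing

Smooth mixing rules out some explanations, so more can be learned. Call an explanation *smooth* if it has a map $\Phi_U$ for which:

- $(\Phi_S,\Phi_U)$ is a diffeomorphism onto $\mathbb R^k\times\mathbb R^d$;
- $p$ is smooth; and
- in every domain, $X_S$ and $X_U\mid Y$ have smooth positive densities.

Then $B$ and $C=c(X_U)$ are smooth functions of $X_U$. We assume that the true explanation is smooth and satisfies three conditions. Competing explanations need only be smooth.

- **(S1)** The map $s\mapsto A(s)$ has a surjective derivative almost everywhere.
- **(S2)** $X_U=(U_1,U_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1\ge0$ and $d_2\ge3$, and $B=\beta(U_1)$ for a topological embedding $\beta$.
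- **(S3)** Each $\log c_y$ is Lipschitz in $u_1$, uniformly in $u_2$, and $\nabla_{u_2}R\ne0$ almost everywhere.

Thus $U_1$ is the part of $X_U$ that mattered in training. The remainder $U_2$ is pure noise in every training domain, but changes in the test domain.

Let $\mathcal C$ be the $\sigma$-field generated by the connected components of the sets $T^{-1}(N)$, for $N$ open. It is observable. Informally, it records the *contour* through $X$, that is, the connected piece of the level set of $T$ containing $X$.

**Theorem 4.4 (Contours are exactly what can be harnessed).** *Assume (S1)–(S3).*

*(a) The posterior $\eta^\sharp=P^*[Y=\cdot\mid\mathcal C]$ is the same in every smooth explanation.*

*(b) The Bayes decision under $\eta^\sharp$ is minimax over smooth explanations.*

*(c) The Bayes predictor $P^*[Y=\cdot\mid X]$ is the same in every smooth explanation if and only if*
$$\operatorname{rank}\,\frac{\partial c}{\partial u_2}\le1\quad\text{everywhere}.$$
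*In that case it equals $\eta^\sharp$.*

For example, suppose that $c$ depends on $U_2$ only through one scalar cue, which may be an unknown nonlinear function of all of $X_U$. Then adaptation is Bayes optimal, although the cue played no role in training and $X_U$ is not identifiable. With two functionally independent new cues in $c$, this is impossible.

*Proof sketch.* The proof of (4.2) differentiates an antiderivative in $R$. Since $\mathbb R^{d_2}$ is simply connected, such an antiderivative also exists for functions supported on a single band of contours. This gives (a). Volume-preserving flows along contours change the explanation without changing the data, and averaging over them gives (b). Finally, $c$ is constant along contours exactly when the rank condition holds. See App. C. ∎

## 5 Algorithm: Jittered Ratio Boosting

We now estimate $\bar\eta$. Suppose that $A$ has a density $\rho\in W^{1,1}(\mathbb R^{K-1})$, and let $\psi=\nabla\log\rho$. Write $Z=(A,B,\log R)$ and $\tilde Z=(A,B,\log(\xi R))$.

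**A label-free loss.** For a predictor $h(z)$, put $\Delta_y(z)=\ell(h(z),y)-\ell(h(z),0)$ and
$$\tilde\ell_h(Z,\xi)=\sum_y p_y\,\ell(h(Z),y)-\sum_{y\ge1}\Big[\partial_{a_y}\Delta_y(\tilde Z)+\psi_y(A)\,\Delta_y(\tilde Z)\Big]. \tag{5.1}$$
The first sum is the usual soft pseudo-label loss. The second corrects its bias.

> **Algorithm 1.**
> 1. Tag each training point by $(e,y)$ and each test point by $*$. Fit $\Pr[\text{tag}\mid X]$ and $\Pr[\text{tag}\mid X_S]$, and let $o_{\text{tag}}$ be their ratio.
> 2. Let $\bar o$ be the mean of the $mK$ values $o_{(e,y)}$. Set $\hat B^e_y=o_{(e,y)}/\bar o$ and $\hat R=o_*/\bar o$. Together with the stable logits, these give $\hat Z$.
> 3. Fit an estimate $\hat\psi$ of the score of the test-domain stable logits.
> 4. On $n$ fresh unlabeled test points, return the $h\in\mathcal H$ minimizing the average of (5.1), computed with $\hat Z$ and $\hat\psi$.

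By Bayes' rule, Step 2 returns $B$ and $R$ when the two classifiers are exact.

**Theorem 5.1 (Finite-sample guarantee).** *Let $\mathcal H$ be finite and $L,\kappa\ge1$. Suppose that each function $z\mapsto\ell(h(z),y)$ and its partial derivatives in $a$ are $L$-Lipschitz. Then*
$$\mathbb E^*\tilde\ell_h(Z,\xi)=\mathrm{Risk}(h\circ Z).$$
*Suppose also that each $\hat\psi_y$ is $\kappa$-Lipschitz and bounded by $\kappa$. Put*
$$\varepsilon=\mathbb E^*\min\{1,\|\hat Z-Z\|\},\qquad \varepsilon_\psi=\mathbb E^*\|\hat\psi(A)-\psi(A)\|_1 .$$
*With probability at least $1-\delta$, the output $\hat h$ satisfies*
$$\sup_{P'}\mathrm{Risk}_{P'}(\hat h\circ\hat Z)\le\min_{h\in\mathcal H}\mathrm{Risk}(h\circ Z)+2\varepsilon_\psi+14KL\kappa\Big(\varepsilon+\sqrt{\tfrac{\log(2|\mathcal H|/\delta)}{n}}\Big).$$

The dimension of $X$ enters only through the error $\varepsilon$ of the fitted classifiers. If $\mathcal H$ contains the stable predictor, adaptation can hurt by at most the displayed error terms.

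Smooth predictors that are constant outside a compact set are dense in $L^2$. Hence, if $\varepsilon_\psi$, $\kappa\varepsilon$ and $\kappa/\sqrt n$ tend to zero, a slowly growing $\mathcal H$ attains the Brier risk of $\bar\eta$ in the limit.

**When the stable features are also hidden.** The predictor $\bar\eta$ needs only $(A,B,R)$. These can be found from the raw distributions when every unstable cue that is predictive in training also shows up in the differences between training domains.

**Proposition 5.2.** *Suppose that the law of $X_S$ is the same in all domains and that $B>0$. Let*
$$W=\Big(\frac{dP^e[\,\cdot\mid Y=y]}{dP^1[\,\cdot\mid Y=y]}\Big)_{e\le m,\,y},\qquad \pi_y=P^1[Y=y].$$
*If $Y\perp X_U\mid W$ in domain 1, then*
$$p_y\ \propto\ \pi_y\,\frac{P^1[Y=y\mid X]}{P^1[Y=y\mid W]},$$
*and $(A,B,R)$ is determined without knowing $\Phi_S$ or $\Phi_U$.*

This includes a single training domain in which $X_U$ is independent of the label.

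## 6 Examples

The following are exact population calculations.

**A global optimum of SFB can fall to chance.** Let $Y$ be binary, and let $X_S=p_1$ be uniform on $(0,1)$. Let $X=(X_S,U)$. In every training domain, $U$ is uniform on $[0,1)$ and independent of $(X_S,Y)$. In the test domain, $U$ given $(X_S,Y=y)$ is uniform on $[y/4,(y+1)/4)$.

Let $F_s$ be the test distribution function of $U$ given $X_S=s$. Define
$$\Phi(s,u)=\begin{cases}\mathbf 1\{F_s(u)<s\},&u<1/2,\\ 1-\Phi(s,u-1/2),&u\ge1/2.\end{cases}$$
In training, $\Phi$ is a fair coin independent of $(X_S,Y)$. So the split $(X_S,\Phi)$ achieves the Bayes risk and is exactly stable and complementary. It is therefore a global optimum of the SFB objective.

In the test domain, $F_{X_S}(U)$ is uniform given $X_S$, so $(X_S,\Phi)$ has the same law as $(X_S,Y)$. SFB concludes that $\Phi$ is the label. But $Y=\mathbf 1\{F_{X_S}(U)\ge1-X_S\}$, so $\Pr[\Phi=Y\mid X_S]=|2X_S-1|$. In contrast, $R=4p_Y$, so $T$ determines $Y$ almost surely.

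| Stable predictor | SFB with this optimum | $\bar\eta$ |
|---|---|---|
| 75% | 50% | 100% |

**Varying confidence matters.** Let color be a fair coin in training, and let it equal $Y$ with probability $0.9$ at test time. If $X_S$ is a fair bit that is 75% accurate, then $B$ is constant and $R\in\{1.4,0.6\}$ is independent of $X_S$. By Thm. 4.3(c), no safe gain is possible.

If instead $p_1$ is uniform on $(0,1)$, the stable accuracy is still 75%. Now $R$ equals $0.2+1.6p_1$ or $1.8-1.6p_1$, according to the color. Thus $T$ reveals the color, and $\bar\eta$ is Bayes optimal.

**Direct dependence.** SFB performs unexpectedly well on the `CE-DD` dataset of [6], whose second coordinate $Y\oplus\mathrm{Bern}(\beta_e)\oplus X_S$ violates complementarity. Hidden complementarity does hold, with $X_U=Y\oplus\mathrm{Bern}(\beta_e)$, and $(X_S,B)$ determines $X$. By (4.1), $C$ is then a function of $B$, and the two values of $X_S$ give two independent linear equations for it. The explanation is unique, and its Bayes accuracy of 90% is safely attainable.

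**Gaussian features under nonlinear mixing.** Let $X_U\mid(Y=y,E=e)\sim\mathcal N(\theta^e_y,I_d)$. Let $g$ be any diffeomorphism, and let the stable part be smooth and satisfy (S1). Let $\mathcal L$ be the span of the differences between training means, and assume $d\ge\dim\mathcal L+3$. Take $U_1$ and $U_2$ to be the projections onto $\mathcal L$ and $\mathcal L^\perp$.

The log-ratios of the coordinates of $B$ are an injective affine function of $U_1$, which gives (S2). Each $\log c_y$ is Lipschitz, and $\nabla_{u_2}\log c_y=\delta_y$ is the projection of $\theta^*_y-\theta^1_0$ onto $\mathcal L^\perp$. If all $\delta_y$ vanish, then $\bar\eta$ is Bayes optimal. Otherwise, $\nabla_{u_2}R=\sum_yp_yc_y\delta_y$ is nonzero almost everywhere, so (S3) holds. The Bayes predictor is then identifiable exactly when the $\delta_y$ span a line.

This always holds for binary labels with means $\pm\theta^e$, which is the equal-variance case of the model in [22]. Given the stable features, one labeled domain therefore suffices for Bayes-optimal adaptation to every $\theta^*$, in every dimension $d\ge4$.

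## 7 Conclusion & Future Work

Spurious features can be used safely without being recovered. Under arbitrary mixing, the usable information is carried by the density ratios. Under smooth mixing, it is carried by their contours.

**Estimating contours.** Our finite-sample guarantee concerns $\bar\eta$. Thm. 4.4 is a population result, and rates for $\eta^\sharp$ remain open.

**Overlap and incomplete stable features.** We require overlap, and we require $X_S$ and $X_U$ together to be sufficient. When a complementary feature is actually known, SFB needs neither assumption.

**Empirical evaluation.** We have not run experiments. The practical value of Algorithm 1 will depend on how well domain classifiers estimate density ratios.

## References

[1] L. Alaoglu and G. Birkhoff. General ergodic theorems. *Ann. Math.*, 1940.

[2] M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

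[3] R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 1992.

[4] D. Blackwell. On a class of probability spaces. *Third Berkeley Symposium*, 1956.

[5] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

[6] C. Eastwood, S. Singh, A. L. Nicolicioiu, M. Vlastelica, J. von Kügelgen, and B. Schölkopf. Spuriosity didn't kill the classifier: Using invariant predictions to harness spurious features. *NeurIPS*, 2023.

[7] K. Fan. Minimax theorems. *PNAS*, 1953.

[8] A. Goddard and Y. Xiang. Partial invariance for classification under structural causal models. arXiv:2611.02254, 2026.

[9] C. Gouriéroux, J.-P. Laurent, and O. Scaillet. Sensitivity analysis of values at risk. *J. Empirical Finance*, 2000.

[10] P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.*, 2004.

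[11] V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

[12] S. Hoderlein and E. Mammen. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 2007.

[13] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

[14] K. Jhawar and L. Wang. When is test-time adaptation identifiable from unlabeled evidence? arXiv:2609.11235, 2026.

[15] Y. Jiang and V. Veitch. Invariant and transportable representations for anti-causal domain shifts. *NeurIPS*, 2022.

[16] L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

[17] Y. Li et al. Should bias be eliminated? A general framework to use bias for OOD generalization. arXiv:2507.17001, 2025.

[18] Z. Li et al. Subspace identification for multi-source domain adaptation. *NeurIPS*, 2023.

[19] R. M. Neal. Slice sampling. *Ann. Statist.*, 2003.

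[20] I. Ng et al. A general representation-based approach to multi-source domain adaptation. *ICML*, 2025. arXiv:2604.23790.

[21] G. Reeb. Sur les points singuliers d'une forme de Pfaff complètement intégrable ou d'une fonction numérique. *C. R. Acad. Sci. Paris*, 1946.

[22] E. Rosenfeld, P. Ravikumar, and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

[23] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[24] J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. *NeurIPS*, 2016.

# Appendices

## A Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Let $w^e=dP^e_{X_S}/d\mu>0$. Each training law has the form
$$P^e(dx,y)=w^e(X_S)\,p_y(X_S)\,B^e_y\,M(dx). \tag{A.1}$$
In particular, overlap gives $P^*_X\ll M$.

Take an explanation with unstable feature $X_U$, and define $M^*_y$ from it in the same way as $M^e_y$. Let $Q^e_y$ be the law of $X_U$ given $Y=y$ in domain $e$. Let $\nu$ be the average of the $mK$ training laws $Q^e_y$.

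By complementarity, $(X_S,X_U)$ has law $\mu\otimes Q^e_y$ under $M^e_y$, and hence law $\mu\otimes\nu$ under $M$. By the second condition of Defn. 3.1, all these measures share one conditional law of $X$ given $(X_S,X_U)$. Also, $M^*_y\ll P_X^*\ll M$. Therefore
$$\frac{dM^e_y}{dM}=\frac{dQ^e_y}{d\nu}(X_U)\qquad\text{for }e\in\{1,\dots,m,*\}.$$
Put $C_y=dM^*_y/dM$. Then $(B,C)$ is a function of $X_U$, so it is independent of $X_S$ under $M$. The other two conditions in (4.1) are immediate.

Conversely, suppose that $C$ satisfies (4.1), and take $X_U=(B,C)$. The law $p_yC_yM$ has marginal $RM=P_X^*$. It keeps $X_S$ stable because $\mathbb E_M[C_y\mid X_S]=1$. In each domain and class, the $M$-density is a function of $X_S$ times a coordinate of $X_U$. Since $X_S$ and $X_U$ are independent under $M$, both conditions of Defn. 3.1 follow. ∎

**Proof of Theorem 4.2.** Fix an explanation, and let $\lambda$ be the $M$-law of $(B,C)$. Write $p(a)$ for the softmax and $r_a=\langle p(a),c\rangle$. By Lemma 4.1, for bounded measurable $f$,
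$$\mathbb E_{P'}[\mathbf 1\{Y=y\}f(B,R)\mid X_S]=\int p_y(A)\,c_y\,f(b,r_A)\,d\lambda. \tag{A.2}$$
Summing over $y$ and averaging over $\xi$ shows that a version of $G_\varphi$ is
$$G_\varphi(a)=\int r_a\int_0^1\varphi(b,tr_a)\,dt\,d\lambda=\int\!\!\int_0^{r_a}\varphi(b,t)\,dt\,d\lambda .$$
We have $\partial_{a_y}r_a=p_y(c_y-r_a)$, whose absolute value is at most the integrable function $\|c\|_1$. By dominated convergence, this version is $C^1$, and
$$\partial_{a_y}G_\varphi(a)=\int (p_yc_y-p_yr_a)\,\varphi(b,r_a)\,d\lambda .$$
With (A.2), this gives (4.2).

Two $C^1$ functions have the same gradient at every Lebesgue density point of the set on which they agree. Since $A$ has a density, $\nabla G_\varphi(A)$ is almost surely independent of the version, and hence of the explanation. Applying (4.2) to a countable measure-determining family of functions $\varphi$ identifies the law of $(Y,T)$. By (A.2), the law of $(Y,B,R)$ given $X_S$ depends only on $A$. So $\bar\eta$ is a function of $(A,B,R)$.

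Finally, fix $v\ge0$. The function $w\mapsto\int e^{-\langle v,b\rangle-\langle w,c\rangle}d\lambda$ is real-analytic on $(0,\infty)^K$. The law of $T$ determines it at $w=tp(a)$, for all $t>0$ and almost every value $a$ of $A$. The functions arising from two explanations thus agree on a set of positive Lebesgue measure, and hence everywhere. Uniqueness of Laplace transforms identifies $\lambda$. ∎

## B Proof of Theorem 4.3

**Upper bound.** For a predictor $h$ depending only on $T$, define
$$\mathcal J(h,\lambda)=\iint\sum_yp_y(s)\,c_y\,\ell\big(h(s,b,\langle p(s),c\rangle),y\big)\,d\lambda\,d\mu=\mathbb E^*\sum_y\eta^\lambda_y\,\ell(h(T),y).$$
Every explanation induces some $\lambda\in\Lambda$, and the risk of $h$ under it is $\mathcal J(h,\lambda)$.

The set $\Lambda$ is convex, and $\mathcal J$ is affine in $\lambda$. The $T$-measurable predictors form a convex, weakly compact subset of $L^2(P_X^*)$. On this set, $\mathcal J(\cdot,\lambda)$ is convex and norm-continuous, hence weakly lower semicontinuous. Fan's theorem [7] states that $\min\sup=\sup\min$ for a convex–concave function that is lower semicontinuous in a minimizing variable ranging over a compact set. So some $h(T)$ has worst-case risk at most
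$$\sup_\lambda\min_h\mathcal J(h,\lambda)=\sup_\lambda\mathbb E^*\min_q\sum_y\eta_y^\lambda\,\ell(q,y). \tag{B.1}$$
This step does not use spare noise.

**Lower bound.** Fix $\lambda\in\Lambda$. Choose a measurable $\Gamma$ such that, for uniform $V$, the vector $\Gamma(t,V)$ has the conditional law of $c$ given $(S,b,\langle p(S),c\rangle)=t$. For $\theta\in[0,1)$, put
$$C^\theta=\Gamma(T,\ V+\theta \bmod 1).$$
Under $M$, the pair $(T,C^\theta)$ has the law of $(S,b,\langle p(S),c\rangle,c)$. So $C^\theta$ satisfies (4.1), and defines an explanation $P^\theta$. Moreover, $\int_0^1C^\theta d\theta=\bar c^\lambda(T)$. For every predictor $h(X)$, Fubini's theorem gives
$$\sup_\theta\mathrm{Risk}_{P^\theta}(h)\ge\int_0^1\mathrm{Risk}_{P^\theta}(h)\,d\theta=\mathbb E^*\sum_y\eta^\lambda_y\,\ell(h(X),y). \tag{B.2}$$
This proves (a).

If $A$ has a density, Thm. 4.2 applied to $P^0$ gives $\eta^\lambda=\bar\eta$. For the Brier loss, the right side of (B.2) is then $\mathrm{Risk}(\bar\eta)+\frac12\mathbb E^*\|h-\bar\eta\|^2$. This proves (b).

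**Proof of (c).** Given $X_S$, the test law of $(B,R)$ is its $M$-law weighted by $R$.

Suppose that the test law does not depend on $X_S$. Then neither does the $M$-law on $\{R>0\}$. Since $B\perp X_S$ under $M$, the same holds on $\{R=0\}$. Thus $C=R\mathbf 1$ satisfies (4.1). The Bayes predictor of this explanation is $p$, so no safe improvement is possible.

Now suppose that the test law depends on $X_S$. The quantities
$$\Psi(s)=\mathbb E_M[\mathbf 1_D(B)(R-t)_+\mid X_S=s],$$
with $t\ge0$ rational and $D$ in a countable generating algebra, determine this law. So one such $\Psi$ is not almost surely constant.

Fix any $\lambda\in\Lambda$, and write $r_s=\langle p(s),c\rangle$. By convexity, for almost all $s$ and $s'$,
$$\begin{aligned}
\Psi(s)-\Psi(s')&\le\int\mathbf 1_D(b)\,\mathbf 1\{r_s>t\}\,\langle p(s)-p(s'),c\rangle\,d\lambda\\
&=\mathbb E_M\big[\mathbf 1_D(B)\,\mathbf 1\{R>t\}\,\langle p(s)-p(s'),\bar c^\lambda-R\mathbf 1\rangle\,\big|\,X_S=s\big]\\
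&\le\frac{\mathbb E^*[\|\eta^\lambda-p\|_1\mid X_S=s]}{\min_yp_y(s)} .
\end{aligned}$$
The equality uses $\langle p(s)-p(s'),\mathbf 1\rangle=0$. The last line uses $\bar c_y^\lambda-R=R(\eta^\lambda_y-p_y)/p_y$. It follows that
$$\mathbb E^*\|\eta^\lambda-p\|_1\ge\gamma:=\mathbb E^*\big[\min_yp_y\cdot(\Psi-\operatorname{ess\,inf}\Psi)\big]>0,$$
where $\gamma$ does not depend on $\lambda$. For the Brier loss,
$$\min_h\mathcal J(h,\lambda)=\mathrm{Risk}(p)-\tfrac12\mathbb E^*\|\eta^\lambda-p\|^2\le\mathrm{Risk}(p)-\frac{\gamma^2}{2K}.$$
The upper bound (B.1) completes the proof. ∎

## C Proof of Theorem 4.4

We use the true latent variables $(s,u_1,u_2)$ as coordinates. Put $\tau=(s,u_1,R)$. This map is a submersion exactly on the open set $O=\{\nabla_{u_2}R\ne0\}$, which has full measure.

A *cell* is a connected component of $\tau^{-1}(I\times J\times N)$, where $I\times J\times N$ is an open box with rational corners. There are countably many cells. They generate $\mathcal C$, because $\beta$ is an embedding. The intersection of two cells is a countable disjoint union of cells. Hence two probability measures that agree on cells agree on $\mathcal C$.

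### C.1 Identification

Fix a cell $D$ over $I\times J\times N$ and a function $\chi\in C_c^\infty(N)$. On the convex set $\Omega=I\times J\times\mathbb R^{d_2}$, consider the one-form
$$\omega=\mathbf 1_D\,\chi(R)\,dR .$$
At a point of $\partial D\cap\Omega$ we have $R\notin N$, so $\omega$ vanishes nearby. Thus $\omega$ is smooth and closed. By the Poincaré lemma, $\omega=dH$ on $\Omega$.

The function $H$ is bounded. On the connected set $D$, it equals an antiderivative of $\chi$ evaluated at $R$. From any other point, it is constant along a segment towards $D$ until that segment first meets $\bar D$.

Take any smooth explanation, with mixing map $g'$ and ratio $C'=c'(X_U')$. Along a curve $s\mapsto g'(s,u')$, the vector $B$ is constant, and hence so is $U_1$. For $s\in I$, the curve therefore lies entirely inside or entirely outside $\Omega$. Along it, $R=\langle p(s),c'(u')\rangle$. For curves inside $\Omega$,
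$$\partial_{s_i}H(g'(s,u'))=\mathbf 1_D\,\chi(R)\,\langle\partial_ip(s),c'(u')\rangle .$$
Under $M$, the feature $X'_U$ is independent of $X_S$. Integrating over $u'$ gives, in the sense of distributions on $I$,
$$\partial_{s_i}\mathbb E_M[\mathbf 1_\Omega H\mid X_S=s]=\big\langle\partial_ip(s),\ \mathbb E_M[\mathbf 1_D\,\chi(R)\,C'\mid X_S=s]\big\rangle .$$
The left side does not depend on the explanation. Hence, for almost every $s$, the vector
$$v(s)=\mathbb E_M[\mathbf 1_D\,\chi(R)(C-C')\mid X_S=s]$$
is orthogonal to every $\partial_ip(s)$. It is also orthogonal to $p(s)$, because $\langle p,C-C'\rangle=0$. By (S1), these vectors span $\mathbb R^K$ almost everywhere, so $v=0$.

Letting $\chi\uparrow\mathbf 1_N$ gives $\mathbb E_M[\mathbf 1_DC]=\mathbb E_M[\mathbf 1_DC']$. So the probability measures $C_yM$ and $C_y'M$ agree on $\mathcal C$. Since $p$ and $R$ are $\mathcal C$-measurable, the posterior $\eta_y^\sharp=p_y\mathbb E_M[C_y\mid\mathcal C]/R$ is the same in both explanations. This proves (a). ∎

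### C.2 From local to global

**Lemma C.1.** *Let $F$ be Borel. Suppose that every point of $O$ has a neighborhood on which $F$ is almost everywhere a Borel function of $\tau$. Then $F$ is almost everywhere equal to a $\mathcal C$-measurable function.*

*Proof.* Cover $O$ by countably many charts $O_i\cong N_i\times V_i$, each a product of boxes, in which $\tau$ is the first projection and $F=F_i\circ\tau$ almost everywhere. Call $O_i(t)=O_i\cap\tau^{-1}(t)$ a *plaque*. A plaque is connected and lies in a level set of $\tau$. So each cell either contains it or misses it.

Call $t$ *good* if it is a regular value of $\tau$, and $F_i(t)=F_j(t)$ whenever $O_i(t)$ meets $O_j(t)$. By Sard's and Fubini's theorems, almost every $t$ is good. For good $t$, the values $F_i(t)$ define a locally constant function on $\tau^{-1}(t)$. Plaques in the same connected component thus carry the same value.

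Let $\mathcal Z_{ij}$ be the Borel set of good $t\in N_i\cap N_j$ such that $F_i(t)\ne F_j(t)$, although no cell separates $O_i(t)$ from $O_j(t)$. We claim that, for each $(s,u_1)$, at most two values $r$ satisfy $(s,u_1,r)\in\mathcal Z_{ij}$.

Suppose that $r_1<r_2<r_3$ all do. At level $r_1$, the two plaques are joined by a path whose $\tau$-image lies in an arbitrarily small box around $(s,u_1,r_1)$. Freeze the first two coordinates of this path at $(s,u_1)$. By (S3) and continuity of $\log p$, this changes $\log R$ by a uniformly small amount. We obtain a path in $\{(s,u_1)\}\times\mathbb R^{d_2}$ that joins the plaques and stays in $\{R<r_2\}$. Similarly, the plaques at level $r_3$ are joined within $\{R>r_2\}$.

Inside each of the two charts, join levels $r_1$ and $r_3$ by varying only the coordinate $r$. This closes a loop in $\mathbb R^{d_2}$ that crosses $\{R=r_2\}$ transversally exactly twice, once in each plaque. Those two plaques carry different values, so they lie in different components of the level set. The loop therefore crosses a properly embedded hypersurface exactly once. This is impossible, because every loop in $\mathbb R^{d_2}$ is contractible and intersection numbers modulo 2 are homotopy invariant [11]. The claim follows.

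Each $\mathcal Z_{ij}$ is therefore null, and so is its preimage under $\tau$. On a Borel set of full measure, any two points not separated by a cell thus have the same value of $F$. Blackwell's theorem [4] states that a Borel function on a standard Borel space is measurable with respect to a countably generated sub-$\sigma$-field if it is constant on its atoms. Applying it on this set proves the lemma. ∎

### C.3 Minimax optimality

Let $\mathcal G$ be the group generated by the flows of smooth vector fields that are compactly supported in $O$ and preserve both $\tau$ and $M$. Each $\phi\in\mathcal G$ preserves every cell and $P_X^*$. By (A.1), it also preserves every training law. The pushforward of $P^*$ under $\phi^{-1}$ is therefore a smooth explanation. Its unstable feature is $\Phi_U\circ\phi$, and its posterior is $\eta\circ\phi$.

Let $\mathcal K$ be the closed convex hull of $\{\eta\circ\phi:\phi\in\mathcal G\}$ in $L^2(P_X^*)$. Every member of $\mathcal K$ has conditional expectation $\eta^\sharp$ given $\mathcal C$. As in [1], let $F$ be its unique element of least norm. Since $\mathcal G$ acts on $\mathcal K$ by isometries, $F$ is $\mathcal G$-invariant.

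Near a point of $O$, choose coordinates $(\tau,v)$ with $v\in\mathbb R^{d_2-1}$. Replacing $v_1$ by the integral of the density of $M$ along $v_1$, we may assume that $M$ is Lebesgue measure in these coordinates.

Since $d_2-1\ge2$, for each $i$ we can pick $j\ne i$. Let $\zeta$ be smooth, compactly supported in the chart, and equal to $v_j$ near the point. The field
$$(\partial_{v_j}\zeta)\,\partial_{v_i}-(\partial_{v_i}\zeta)\,\partial_{v_j}$$
is divergence-free, preserves $\tau$, and equals $\partial_{v_i}$ near the point. So $F$ is locally invariant under all translations of $v$, and is locally a function of $\tau$ almost everywhere.

By Lemma C.1, $F$ is $\mathcal C$-measurable up to a null set. Hence $F=\eta^\sharp$, and
$$\eta^\sharp\in\mathcal K. \tag{C.1}$$
For fixed $h$, the risk is a continuous linear functional of the posterior. So (C.1) shows that the worst-case risk of $h$ is at least
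$$\mathbb E^*\sum_y\eta^\sharp_y\,\ell(h(X),y)\ \ge\ \mathbb E^*\min_q\sum_y\eta_y^\sharp\,\ell(q,y).$$
By (a), the Bayes decision under $\eta^\sharp$ attains this value in every smooth explanation. This proves (b). ∎

### C.4 The rank criterion

We first show that the rank condition is equivalent to $\eta=\eta^\sharp$.

If the rank is at most one, then on $O$ every $\nabla_{u_2}c_y$ is a multiple of $\nabla_{u_2}R=\sum_yp_y\nabla_{u_2}c_y$. So $\eta_y=p_yc_y/R$ is locally a function of $\tau$. Lemma C.1 gives $\eta=\eta^\sharp$.

Conversely, $\mathcal C$-measurable functions are constant on plaques. If $\eta=\eta^\sharp$ almost everywhere, continuity makes $\eta$, and hence $c$, constant on plaques. The rank is then at most one on the dense set $O$, and therefore everywhere.

Now suppose that $\eta=\eta^\sharp$, and let $\eta'$ be the posterior of another smooth explanation. By (S1), $A$ has a density. So Thm. 4.2 shows that $(B,C)$ and $(B,C')$ have the same $M$-law. Both are independent of $X_S$, and therefore
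$$\mathbb E^*\|\eta'\|^2=\mathbb E^*\|\eta\|^2=\mathbb E^*\|\eta^\sharp\|^2 .$$
By (a), $\mathbb E^*[\eta'\mid\mathcal C]=\eta^\sharp$. Equality of the norms forces $\eta'=\eta^\sharp$.

If instead $\eta\ne\eta^\sharp$, then (C.1) shows that $\eta\circ\phi\ne\eta$ for some $\phi\in\mathcal G$. Two smooth explanations then have different Bayes predictors. This proves (c). ∎

## D Proofs for Section 5

**Proof of Theorem 5.1.** *Unbiasedness.* Fix an explanation and $y\ge1$. Write $\varphi(a,b,r)=\Delta_y(a,b,\log r)$. In the notation of App. A, let
$$G(a)=\int\!\!\int_0^{r_a}\varphi(a,b,t)\,dt\,d\lambda=\mathbb E^*[\Delta_y(\tilde Z)\mid A=a].$$
Points with $c=0$ contribute nothing, and otherwise $r_a>0$ for all $a$. Since $\int r_a\,d\lambda=1$, the function $G$ is bounded and $C^1$, with bounded gradient. Differentiating as in App. A gives
$$\partial_{a_y}G(A)=\mathbb E^*[\partial_{a_y}\Delta_y(\tilde Z)\mid A]+\mathbb E_{P'}[(\mathbf 1\{Y=y\}-p_y)\Delta_y(Z)\mid A].$$
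Integration by parts against $\rho\in W^{1,1}$ gives $\mathbb E^*\partial_{a_y}G(A)=-\mathbb E^*[\psi_y(A)G(A)]$. Hence
$$\mathbb E_{P'}[(\mathbf 1\{Y=y\}-p_y)\Delta_y(Z)]=-\mathbb E^*[\partial_{a_y}\Delta_y(\tilde Z)+\psi_y(A)\Delta_y(\tilde Z)].$$
Unbiasedness follows from the identity
$$\ell(h,Y)=\sum_yp_y\,\ell(h,y)+\sum_{y\ge1}(\mathbf 1\{Y=y\}-p_y)\Delta_y .$$

*Estimation error.* Condition on the data used in Steps 1–3. Since $|\Delta_y|\le1$, replacing $\psi$ by $\hat\psi$ changes the mean of (5.1) by at most $\varepsilon_\psi$.

With $\hat\psi$, the loss is bounded in absolute value by $1+(K-1)(2L+\kappa)\le3KL\kappa$. Its Lipschitz constant in $z$ is at most
$$L+2+(K-1)(2L+\kappa+2L\kappa)\le5KL\kappa .$$
So replacing $Z$ by $\hat Z$ changes its mean by at most $6KL\kappa\varepsilon$. The same replacement changes the true risk by at most $L\varepsilon$ in every explanation.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every empirical average is within $6KL\kappa\sqrt{\log(2|\mathcal H|/\delta)/(2n)}$ of its mean. On this event, the empirical loss of each $h$ is within
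$$\varepsilon_\psi+7KL\kappa\Big(\varepsilon+\sqrt{\log(2|\mathcal H|/\delta)/n}\Big)$$
of both $\mathrm{Risk}(h\circ Z)$ and $\mathrm{Risk}_{P'}(h\circ\hat Z)$, for all $P'$. Comparing $\hat h$ with the best member of $\mathcal H$ proves the theorem. ∎

**Proof of Proposition 5.2.** Here $w^e=1$, so (A.1) gives $P^e[dx\mid Y=y]=p_yB^e_y\,M(dx)/\pi_y$. Thus $W=(B^e_y/B^1_y)_{e,y}$ is a function of $X_U$. By assumption,
$$P^1[Y=y\mid W]=P^1[Y=y\mid X_U]\propto\pi_yB^1_y .$$
Also, $P^1[Y=y\mid X]\propto p_yB^1_y$. Dividing gives the formula for $p$. The measures $M^e_y=(\pi_y/p_y)\,P^e[\,\cdot\mid Y=y]$ are then known, and they determine $M$, $B$ and $R$. ∎
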